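# Learning the Median of Matrices at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euclidean median of a distribution can be learned from a number of samples that does not depend on the dimension. For the median of $d\times d$ matrices in the trace norm, standard methods pay a factor $\log d$, which is unavoidable for general convex losses. We show that it is avoidable for the median.

We first give a one-pass method without tuning parameters that finds a $(1+\varepsilon)$-approximate trace-norm median from $O(\varepsilon^{-2})$ samples. This is optimal and requires only a first moment. We then treat adversarial sequences, and obtain regret $O(\sqrt{T\log T})$ in every dimension. Finally, we determine the dimension-free minimax rate in every Schatten $p$-norm. It is $n^{-1/2}$ for $1\le p\le 3$ and $n^{-1/(p-1)}$ for $3<p<\infty$.

## 1 Introduction

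A basic way to summarize a random object $Z$ in a normed space is to solve

$$F^\star=\min_M F(M),\qquad F(M)=\mathbb E\|Z-M\|. \tag{1}$$

A solution is called a *median*. Medians are a standard tool for robust aggregation in Banach spaces (Minsker, 2015). When $Z$ is a matrix, the natural norm is often the trace (nuclear) norm. Here are two examples.

1. **Quantum states and covariances.** The trace distance measures how well two states can be told apart by a measurement. Problem (1) asks for the operator closest on average to an ensemble of states, given by their matrices. The dimension is exponential in the number of qubits, so $\log d$ is as large as the system itself.
2. **Matrix-valued gradients.** If the update of a weight matrix is bounded in operator norm, errors in the gradient matter through the dual norm, which is the trace norm.

**Medians of vectors.** In Euclidean space, the span of a small sample contains an approximate median (Bădoiu et al., 2002). Stochastic subgradient descent finds a $(1+\varepsilon)$-approximation from $O(\varepsilon^{-2})$ samples (Cohen et al., 2016). Minimizing over a uniform sample also gives dimension-free bounds (Cohen-Addad et al., 2021; Woodruff and Yasuda, 2024). In $\ell_1$ the problem splits into scalar problems; see Carmel and Krauthgamer (2025) for uniform sampling in this case.

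**Medians of matrices.** The trace norm is not Euclidean and does not split over coordinates. The best bounds we know of treat (1) as a generic convex problem. For data in the unit ball, matrix exponentiated gradient and mirror descent give excess risk $O(\sqrt{\log d/n})$ from $n$ samples (Tsuda et al., 2005; Kakade et al., 2012). In the Schatten $p$-norm with $p>2$, mirror descent gives $O(n^{-1/p})$. In high dimension, neither bound can be improved for general convex Lipschitz losses (Nemirovski and Yudin, 1983).

**Motivation.** We ask whether the trace-norm median can be learned to arbitrary accuracy with no dependence on the dimension, and what the right rate is in the other Schatten norms. To our knowledge, the first question was open even qualitatively.

**Contributions.** We first show that the trace-norm median lies close to an ellipsoid computed from a small sample. Subgradient descent in the geometry of this ellipsoid attains the optimal rate (Theorem 3.2). The result cannot be obtained from uniform convergence, and it fails for norms within a constant factor of the trace norm (Propositions 3.3 and 3.4).

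We then drop the assumption of random data, and show that $\log d$ can be replaced by $\log T$ in the regret (Theorem 4.1).

We finally prove matching upper and lower bounds on the excess risk for all Schatten norms (Theorem 5.2).

| Norm | Mirror descent | Minimax rate for the median |
|---|---|---|
| $p=1$ | $\sqrt{\log d/n}$ | $n^{-1/2}$ |
| $1<p\le2$ | $n^{-1/2}$ | $n^{-1/2}$ (known) |
| $2<p\le3$ | $n^{-1/p}$ | $n^{-1/2}$ |
| $3<p<\infty$ | $n^{-1/p}$ | $n^{-1/(p-1)}$ |

**Notation.** Let $\mathbb H$ be the space of Hermitian $d\times d$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. All arguments apply equally to real symmetric matrices. The norm $\|\cdot\|_p$ is the $\ell_p$-norm of the singular values. For $X\in\mathbb H$, the matrices $|X|$, $X_\pm$ and $\operatorname{sgn}(X)$ are defined through the eigenvalues, with $\operatorname{sgn}(0)=0$. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

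## 2 Preliminaries

### 2.1 The Trace Norm

Call $S\in\mathbb H$ a *sign* of $X\in\mathbb H$ if $\|S\|_\infty\le1$ and $SX=|X|$. The signs of $X$ are exactly the subgradients of $\|\cdot\|_1$ at $X$.

We use two elementary inequalities. Expanding into positive and negative parts gives

$$|\langle G,X\rangle|\le\langle|G|,|X|\rangle\qquad(G,X\in\mathbb H). \tag{2}$$

Next, let $X_1,\dots,X_k\in\mathbb H$ and $A=\frac1k\sum_i|X_i|$. For any square matrix $B$,

$$\frac1k\sum_i\|X_iB\|_1\le\sqrt{\operatorname{tr}A\cdot\operatorname{tr}(B^*AB)}. \tag{3}$$

To see this, apply Hölder's inequality to $X_iB=(\operatorname{sgn}(X_i)|X_i|^{1/2})(|X_i|^{1/2}B)$, and then Cauchy–Schwarz over $i$.

**Rectangular matrices.** The map $Z\mapsto\frac12\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$ preserves the trace norm. With $E=\operatorname{diag}(I,-I)$, the map $X\mapsto\frac12(X-EXE)$ is a contractive projection of $\mathbb H$ onto its range. Our trace-norm guarantees therefore extend to rectangular data.

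### 2.2 Risk and Regret

In the statistical setting, an estimator $\widehat M$ receives $n$ independent copies of $Z\sim\mathcal P$. For the norm $\|\cdot\|_p$, the dimension-free minimax excess risk is

$$\mathcal E_p(n)=\sup_d\ \inf_{\widehat M}\ \sup_{\mathcal P:\ \|Z\|_p\le1}\big(\mathbb E F(\widehat M)-F^\star\big).$$

In the online setting, the learner chooses $M_t$ and then sees an arbitrary $Z_t$ in the unit ball. With $\ell_t(M)=\|Z_t-M\|$, its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(M_t)-\min_{M\in\mathbb H}\sum_{t=1}^T\ell_t(M).$$

On i.i.d. data, the average of the $M_t$ has expected excess risk at most $\mathbb E\,\mathrm{Reg}_T/T$.

## 3 Median Estimation in a Geometry Learned from the Data

### 3.1 Warmup: Diagonal Matrices

Suppose that $Z$ is diagonal with entries $z_j$, and let $\rho_j=\mathbb E|z_j|>0$. By Markov's inequality, a median satisfies $|m_j|\le2\rho_j$. Hence it lies in the ellipsoid

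$$\sum_j m_j^2/\rho_j\le4\sum_j\rho_j.$$

In the dual Euclidean norm, a sign vector $s$ has squared length $\sum_j\rho_js_j^2\le\sum_j\rho_j$. Subgradient descent with step sizes proportional to $\rho_j$ therefore has excess risk $O(\mathbb E\|Z\|_1/\sqrt n)$.

Two obstacles remain. General matrices have no common eigenbasis in which to apply Markov's inequality. Moreover, $\mathbb E|Z|$ is unknown, and estimating it in trace norm can take $\Omega(d)$ samples. The next section removes both.

### 3.2 General Matrices

Take $Z_1,\dots,Z_k,M\in\mathbb H$, let $S_i$ be a sign of $Z_i-M$, and put

$$\rho=\frac1k\sum_i|Z_i|,\qquad\sigma=\frac1k\sum_i|Z_i-M|,\qquad\bar S=\frac1k\sum_iS_i.$$

Our substitute for Markov's inequality is the matrix identity

$$\sigma=\frac1k\sum_iS_iZ_i-\bar SM. \tag{4}$$

At a median the signs nearly cancel, so the residuals on the left are controlled by the data.

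Let $\mathcal L_\rho(G)=\frac12(\rho G+G\rho)$. This is a positive semidefinite operator on $\mathbb H$, with $\langle G,\mathcal L_\rho G\rangle=\operatorname{tr}(\rho G^2)$.

> **Lemma 3.1.** There is $G\in\mathbb H$ with $\operatorname{tr}(\rho G^2)\le4\operatorname{tr}\rho$ and $\|M-\mathcal L_\rho G\|_1\le\|\bar SM\|_1$.

The average $\bar S$ need not be small in operator norm without a factor $\log d$. The lemma only needs its product with one fixed matrix to be small, which follows from a variance calculation.

This leads to the following method. Given samples $Z_0,\dots,Z_{2k}$, center at $Z_0$ and set

$$\begin{aligned}
\rho&=\frac1k\sum_{i=1}^k|Z_i-Z_0|,\qquad M_1=Z_0,\\
S_t&=\operatorname{sgn}(Z_{k+t}-M_t),\qquad M_{t+1}=M_t+\frac{\rho S_t+S_t\rho}{\sqrt k}\quad(t=1,\dots,k).
\end{aligned}\tag{5}$$

> **Theorem 3.2.** Let the norm in (1) be the trace norm, and assume $\mathbb E\|Z\|_1<\infty$. For every $d$ and $k\ge1$, the average $\widehat M=\frac1k\sum_{t=1}^kM_t$ satisfies
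> $$\mathbb EF(\widehat M)\le\Big(1+\frac5{\sqrt k}\Big)F^\star.$$

Thus $2\lceil25/\varepsilon^2\rceil+1$ samples give a $(1+\varepsilon)$-approximation in expectation. The order $\varepsilon^{-2}$ is necessary already for $d=1$ (Appendix C.2). The method makes one pass, stores a constant number of matrices, and uses one eigendecomposition per sample.

**Connection to preconditioning.** Update (5) resembles AdaGrad (Duchi et al., 2011) and Shampoo (Gupta et al., 2018), which build their preconditioners from gradients. Here the gradients typically satisfy $S_t^2=I$, so we build $\rho$ from the observations instead. The metric defined by $\mathcal L_\rho^{-1}$ is, up to a constant, the Bures metric (Braunstein and Caves, 1994).

### 3.3 Limits of the Generic Arguments

Empirical risk minimization can overfit in stochastic convex optimization (Shalev-Shwartz et al., 2009). For approximate minimizers, this happens even with the trace-norm median. Let $\widehat F$ be the empirical version of $F$.

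> **Proposition 3.3.** For every $n$ there is a distribution on the trace-norm unit ball, with $d=2^{2n+1}$, and a matrix $M$ depending on the sample, such that
> $$\mathbb E\big[\widehat F(M)-\min\widehat F\big]\le\frac5{8\sqrt n}\qquad\text{and always}\qquad F(M)\ge F^\star+\frac1{32}.$$

Nor can Theorem 3.2 follow from a property, such as cotype, that survives a bounded distortion of the norm.

> **Proposition 3.4.** For every $n$ there is a norm on $\mathbb H$, with $d=2^{O(n)}$ and $\frac14\|X\|_1\le\|X\|\le3\|X\|_1$, in which every estimator has expected excess risk at least $1/4$ for some distribution on the unit ball.

## 4 Median Estimation on Adversarial Sequences

For an adversarial sequence, an initial sample says little about later observations, so the geometry has to grow with the data. Fix $T\ge2$ and define

$$H_t=\frac Id+\sum_{s\le t}|Z_s|,\qquad\eta_t=\min\Big\{1,\sqrt{\tfrac{\log T}t}\Big\}.$$

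Start from $U_1=V_1=T^{-3}H_0$. In round $t$, predict $M_t=U_t-V_t$, compute $S_t=\operatorname{sgn}(Z_t-M_t)$, and update

$$\begin{aligned}
\widetilde U&=\exp(\log U_t+\eta_tS_t),&U_{t+1}&=\beta_t\widetilde U+T^{-3}H_t,\\
\widetilde V&=\exp(\log V_t-\eta_tS_t),&V_{t+1}&=\beta_t\widetilde V+T^{-3}H_t,
\end{aligned}\tag{6}$$

where $\beta_t=\min\{1,12/\operatorname{tr}(\widetilde U+\widetilde V)\}$.

> **Theorem 4.1.** For every $d$ and every sequence with $\|Z_t\|_1\le1$, method (6) has trace-norm regret $O(\sqrt{T\log T})$.

**Connection to fixed share.** Method (6) is matrix exponentiated gradient (Tsuda et al., 2005) with a mixing step in the style of Herbster and Warmuth (1998). The difference is that we mix in the past observations.

The difficulty is that the best matrix in hindsight can lie in directions that $H_t$ has not yet seen. We therefore compare, in each round, with a minimizer of the cumulative loss minus a Lipschitz potential. Such a minimizer is an approximate median of the past, and (4) places it close to a matrix dominated by $T^4H_{t-1}$. For these matrices, the relative entropy in the analysis is $O(\log T)$.

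## 5 Minimax Rates for All Schatten Norms

For $1<p<\infty$ the Schatten norm is uniformly convex. Uniformly convex *losses* are known to admit faster rates (Sridharan and Tewari, 2010), but the distance to $Z_t$ is affine along every ray from $Z_t$. A small quadratic term supplies curvature along these rays. Set $M_1=0$ and

$$M_{t+1}\in\operatorname*{argmin}_{\|M\|_p\le2}\ \sum_{s\le t}\Big(\|Z_s-M\|_p+\frac1{\sqrt s}\|Z_s-M\|_p^2\Big). \tag{7}$$

> **Proposition 5.1.** Let $1<p<\infty$. For every $d$ and every sequence with $\|Z_t\|_p\le1$, method (7) has regret $O_p\big(T^{1-1/\max\{2,p-1\}}\big)$.

Together with Theorem 3.2 and matching lower bounds, this gives the complete picture.

> **Theorem 5.2.** For $1\le p<\infty$,
> $$\mathcal E_p(n)=\Theta_p\big(n^{-1/\max\{2,\,p-1\}}\big).$$
> For the operator norm, $\mathcal E_\infty(n)\ge1/4$ for every $n$.

The parametric rate thus persists up to $p=3$, whereas for general convex losses it is lost beyond $p=2$. The lower bounds use diagonal matrices, so the same rates hold for vectors in $\ell_p$.

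## 6 Conclusion

The trace-norm median can be learned at the same rate as the median of a real random variable. More generally, we have determined the dimension-free statistical rate in every Schatten norm.

By online-to-batch conversion, our regret bounds have the optimal order for $1<p<\infty$, and are within a factor $O(\sqrt{\log T})$ of optimal for $p=1$. We do not know whether this factor is needed. We also leave open whether the *exact* sample median in trace norm has a dimension-free guarantee.

## Appendix

## A Missing Proofs for Section 3

### A.1 The Ellipsoid: Proof of Lemma 3.1

Fix $A\in\mathbb H$ and put $h(A)=\sqrt{\operatorname{tr}\rho\cdot\operatorname{tr}(\rho A^2)}$. Write $M=Z_i-(Z_i-M)$, average over $i$ and apply (2):

$$\langle A,M\rangle\le\operatorname{tr}(\rho|A|)+\operatorname{tr}(\sigma|A|).$$

The first term is at most $h(A)$ by Cauchy–Schwarz. For the second, (4) and (3) give

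$$\operatorname{tr}(\sigma|A|)\le\frac1k\sum_i\big\|Z_i|A|\big\|_1+\|\bar SM\|_1\|A\|_\infty\le h(A)+\|\bar SM\|_1\|A\|_\infty.$$

Hence $\langle A,M\rangle\le2h(A)+\|\bar SM\|_1\|A\|_\infty$ for all $A\in\mathbb H$.

Now $2h$ is the support function of the compact, possibly degenerate ellipsoid $\{\mathcal L_\rho G:\langle G,\mathcal L_\rho G\rangle\le4\operatorname{tr}\rho\}$. The other term is the support function of the trace-norm ball of radius $\|\bar SM\|_1$. By the separation theorem, $M$ belongs to the sum of these two sets. ∎

### A.2 Rate for the Trace Norm: Proof of Theorem 3.2

The function $F$ is finite, convex and coercive, so it has a minimizer $M^\star$. For finite convex integrands, the subdifferential of the expectation is the set of expectations of measurable selections of subgradients (Bertsekas, 1973). Thus there is a measurable choice of sign $S^\star(Z)$ of $Z-M^\star$ with $\mathbb ES^\star(Z)=0$.

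**Approximation.** Put $\bar S=\frac1k\sum_{i=1}^kS^\star(Z_i)$ and $\Delta=M^\star-Z_0$. Apply Lemma 3.1 to the points $Z_i-Z_0$ and the matrix $\Delta$. We obtain $Y=Z_0+\mathcal L_\rho G$ with

$$\operatorname{tr}(\rho G^2)\le4\operatorname{tr}\rho,\qquad F(Y)\le F^\star+\|\bar S\Delta\|_1.$$

The signs are independent and centered, so $\mathbb E\bar S^2\preceq I/k$. They are also independent of $\Delta$. Using $\|\bar S\Delta\|_1=\|\Delta\bar S\|_1$, (3) and Jensen's inequality,

$$\mathbb E\big[\|\bar S\Delta\|_1\mid Z_0\big]\le\sqrt{\|\Delta\|_1\operatorname{tr}(|\Delta|\,\mathbb E\bar S^2)}\le\frac{\|\Delta\|_1}{\sqrt k}.$$

Since $\mathbb E\|\Delta\|_1=F^\star$, we have $\mathbb E\|\bar S\Delta\|_1\le F^\star/\sqrt k$.

**Optimization.** Condition on $Z_0,\dots,Z_k$, which fixes $\rho$, $G$ and $Y$. Write $|A|_\rho^2=\operatorname{tr}(\rho A^2)$ and $\eta=2/\sqrt k$. Then $M_t=Z_0+\mathcal L_\rho G_t$, where $G_1=0$ and $G_{t+1}=G_t+\eta S_t$. By convexity and by expanding the square,

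$$\|Z_{k+t}-M_t\|_1-\|Z_{k+t}-Y\|_1\le\langle S_t,Y-M_t\rangle=\frac{|G_t-G|_\rho^2-|G_{t+1}-G|_\rho^2}{2\eta}+\frac\eta2|S_t|_\rho^2.$$

As $|S_t|_\rho^2\le\operatorname{tr}\rho$, the sum over $t$ is at most $(2/\eta+\eta k/2)\operatorname{tr}\rho=2\sqrt k\operatorname{tr}\rho$. Each $Z_{k+t}$ is independent of the earlier samples, so

$$\mathbb E\big[F(\widehat M)\mid Z_0,\dots,Z_k\big]\le F^\star+\|\bar S\Delta\|_1+\frac{2\operatorname{tr}\rho}{\sqrt k}.$$

Finally, $\mathbb E\operatorname{tr}\rho=\mathbb E\|Z_1-Z_0\|_1\le2F^\star$. Taking expectations proves the claim. ∎

### A.3 Overfitting: Proof of Proposition 3.3

Consider $2n+1$ tensor factors $\mathbb C^2$, numbered $0,\dots,2n$. Let $P_j$ act as $\operatorname{diag}(1,-1)$ on factor $j$. With probability $1/2$ let $Z=0$. Otherwise let $Z=(8I+4P_j)/(8d)$, with $j$ uniform in $\{1,\dots,2n\}$. The nonzero values have trace norm one, so $F^\star\le F(0)=1/2$.

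Let $J$ be the set of indices seen in the sample. Let $\Gamma$ act as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on every factor in $J\cup\{0\}$, and put $M=3(I+\Gamma)/(8d)$. Then $\|M\|_1=3/8$, and the distance from $M$ to the $j$-th point is $\|5I+4P_j-3\Gamma\|_1/(8d)$.

- If $j\in J$, then $P_j$ and $\Gamma$ anticommute, so $(4P_j-3\Gamma)^2=25I$. The matrix $5I+4P_j-3\Gamma$ is positive semidefinite with trace $5d$, and the distance is $5/8$.
- If $j\notin J$, they commute. The eigenvalues $12,6,4,-2$ have equal multiplicity, and the distance is $6/8$.

Since $|J|\le n$, we get $F(M)=(9-|J|/(2n))/16\ge17/32$.

Let $f$ be the fraction of nonzero samples. Then $\widehat F(M)=\frac12+\frac14(f-\frac12)$. Pairing zero with nonzero samples and using the triangle inequality gives $\min\widehat F\ge\frac12-|f-\frac12|$. The empirical gap is therefore at most $\frac54|f-\frac12|$, and $\mathbb E|f-\frac12|\le1/(2\sqrt n)$. ∎

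### A.4 An Equivalent Norm: Proof of Proposition 3.4

Let $N=4n$. Index the $d=2N+2^N$ coordinates by the pairs $(i,\pm1)$ with $i\le N$ and by the vectors $s\in\{\pm1\}^N$. Define

$$\nu(x)=\max\Big\{\langle f,x\rangle:\ \|f\|_\infty\le1,\ \ |f_{(i,s_i)}-f_s|\le\tfrac12\ \text{for all }i,s\Big\}.$$

Every $f$ with $\|f\|_\infty\le1/4$ is feasible, so $\frac14\|x\|_1\le\nu(x)\le\|x\|_1$. Let $X_{\rm diag}$ be the diagonal part of $X$, and set

$$\|X\|=\nu(X_{\rm diag})+\|X-X_{\rm diag}\|_1.$$

The stated equivalence follows from $\|X_{\rm diag}\|_1\le\|X\|_1$ and the triangle inequality.

Draw $s$ uniformly. Let $Z$ be the diagonal matrix $e_{(i,s_i)}$, with $i$ uniform. Then $F^\star\le F(e_s)\le1/2$.

On the other hand, $\nu(e_{(i,1)}-e_{(i,-1)})=2$. A witness is given by $f_{(i,\pm1)}=\pm1$, $f_{s'}=s'_i/2$ for all $s'$, and zero elsewhere. If $i$ is absent from the sample, $s_i$ is conditionally uniform, so any estimate has conditional expected distance at least one from $e_{(i,s_i)}$. At least three quarters of the indices are absent. The excess risk averaged over $s$ is thus at least $1/4$. ∎

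## B Missing Proofs for Section 4

### B.1 Approximate Medians Are Nearly Dominated by the Data

The following truncation is a version of a construction of Datta and Renner (2009).

> **Lemma B.1.** Let $H\succ0$, $K>0$ and $Y\in\mathbb H$. There are matrices $0\preceq U,V\preceq KH$ and $B$ such that
> $$\operatorname{tr}(U+V)\le\|Y\|_1,\quad\|B\|_\infty\le2,\quad\operatorname{tr}(B^*HB)\le\frac{\|Y\|_1}K,\quad\|Y-(U-V)\|_1\le2\|YB\|_1.$$

*Proof.* Put $A=KH+|Y|$ and $C=(KH)^{1/2}A^{-1/2}$. Then $C^*C\preceq I$ and $CAC^*=KH$. Define

$$U=CY_+C^*,\qquad V=CY_-C^*,\qquad B=I-C^*.$$

The order bounds and the first two inequalities follow immediately. Since $A^{1/2}\succeq(KH)^{1/2}$,

$$K\operatorname{tr}(B^*HB)\le\operatorname{tr}(B^*AB)=\|A^{1/2}-(KH)^{1/2}\|_2^2\le\operatorname{tr}A-\operatorname{tr}(KH)=\|Y\|_1.$$

The last inequality follows from $Y-CYC^*=YB+B^*YC^*$. ∎

Define the increasing sequence of compact convex sets

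$$\mathcal D_t=\{Y\in\mathbb H:\ \|Y\|_1\le4,\ \ -T^4H_t\preceq Y\preceq T^4H_t\}.$$

Distances to these sets are measured in trace norm.

> **Lemma B.2.** Let $1\le k\le T$. Suppose that $Z_1-M,\dots,Z_k-M$ have signs whose average satisfies $\|\bar S\|_\infty\le\epsilon\le1/2$. Then $\|M\|_1\le4$ and $\operatorname{dist}(M,\mathcal D_k)\le12\epsilon+18/T$.

*Proof.* Use $\rho$ and $\sigma$ as in (4), and note that $\operatorname{tr}\rho\le1$ and $\rho\preceq H_k$. The triangle inequality and the trace of (4) give

$$\|M\|_1-1\le\operatorname{tr}\sigma\le1+\epsilon\|M\|_1.$$

Hence $\|M\|_1\le4$ and $\operatorname{tr}\sigma\le3$.

Apply Lemma B.1 to $M$, with $H=H_k$ and $K=T^4$. Then $U-V\in\mathcal D_k$, so the distance is at most $2x$, where $x=\|MB\|_1$. By (3),

$$\frac1k\sum_i\|Z_iB\|_1\le b:=\frac2{T^2}.$$

Multiplying (4) by $B^*$ on the left and $B$ on the right gives $\operatorname{tr}(B^*\sigma B)\le2b+2\epsilon x$. Applying (3) to the residuals $Z_i-M$ now yields

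$$x\le b+\sqrt{\operatorname{tr}\sigma\cdot\operatorname{tr}(B^*\sigma B)}\le b+\sqrt{6b}+\sqrt{6\epsilon x}\le b+\sqrt{6b}+\frac x2+3\epsilon.$$

Thus $x\le6\epsilon+2b+2\sqrt{6b}\le6\epsilon+9/T$. ∎

### B.2 A Lipschitz Potential

Let $\mathcal W$ be the set of block-diagonal matrices $W=U\oplus V\succeq0$ with $\operatorname{tr}W\le12$, and write $\pi(W)=U-V$. The iterates $W_t=U_t\oplus V_t$ satisfy

$$\operatorname{tr}W_t\le13,\qquad W_{t+1}\succeq T^{-3}(H_t\oplus H_t),$$

where we used $\operatorname{tr}H_t\le2T$. The relative entropy

$$D(A\|B)=\operatorname{tr}A(\log A-\log B)-\operatorname{tr}A+\operatorname{tr}B$$

is nonnegative. For $B\succ0$ it is continuous and convex in $A\succeq0$.

> **Lemma B.3.** For all $W\in\mathcal W$ and $t\le T$,
> $$\eta_t\big(\ell_t(M_t)-\ell_t(\pi(W))\big)\le D(W\|W_t)-D(W\|W_{t+1})+17\eta_t^2.$$

*Proof.* Let $\widetilde W=\widetilde U\oplus\widetilde V$. We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, together with $e^x\le1+x+x^2$ on $[-1,1]$, to get

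$$D(W\|\widetilde W)-D(W\|W_t)=-\eta_t\langle S_t,\pi(W)\rangle+\operatorname{tr}(\widetilde W-W_t)\le\eta_t\langle S_t,M_t-\pi(W)\rangle+13\eta_t^2.$$

If $\beta_t<1$, rescaling $\widetilde W$ changes the divergence by

$$\operatorname{tr}W\cdot\log(1/\beta_t)-12(1/\beta_t-1)\le0.$$

The logarithm is operator monotone, so the mixing step increases the divergence by at most the added trace. This trace is at most $4/T^2\le4\eta_t^2$. Finally, convexity gives $\ell_t(M_t)-\ell_t(\pi(W))\le\langle S_t,\pi(W)-M_t\rangle$. ∎

Set $a=300\log T$ and define

$$\begin{aligned}
R_t(Y)&=\min_{W\in\mathcal W}\big\{D(W\|W_{t+1})+T\|Y-\pi(W)\|_1\big\},\\
\Phi_t(M)&=\min_{Y\in\mathcal D_t}\big\{R_t(Y)+a\|M-Y\|_1\big\}.
\end{aligned}$$

Both functions are nonnegative. The function $R_t$ is convex, and $\Phi_t$ is $a$-Lipschitz in trace norm.

> **Lemma B.4.** We have $\Phi_t(M)\le a(1+\|M\|_1)$. If $Y$ attains $\Phi_t(M)$ and $W$ attains $R_t(Y)$, then
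> $$\|M-\pi(W)\|_1\le2\operatorname{dist}(M,\mathcal D_t)+\frac{a+2}T.$$

*Proof.* We first show that

$$R_t(X)\le a\quad\text{whenever}\quad\|X\|_1\le12\ \text{ and }\ -3T^5H_t\preceq X\preceq3T^5H_t. \tag{8}$$

Apply Lemma B.1 to $X$, with $H=H_t$ and $K=T^{14}$. We can write $X=H_t^{1/2}JH_t^{1/2}$ with $\|J\|_\infty\le3T^5$. Hölder's inequality gives

$$\|XB\|_1\le3T^5\sqrt{2T}\sqrt{12/T^{14}}\le15T^{-3/2}.$$

The matrix $U\oplus V$ belongs to $\mathcal W$ and satisfies $U\oplus V\preceq T^{17}W_{t+1}$. By operator monotonicity of the logarithm,

$$D(U\oplus V\|W_{t+1})\le12\cdot17\log T+13.$$

Thus $R_t(X)\le204\log T+43\le a$, which proves (8). Taking $Y=0$ in the definition of $\Phi_t$ gives the first claim.

Next let $Y'$ be a point of $\mathcal D_t$ nearest to $M$, at distance $\delta$. Put

$$\theta=\max\Big\{\frac{\|Y'-Y\|_1}8,\frac1T\Big\}\le1.$$

The matrix $X=Y+(Y'-Y)/\theta$ satisfies the conditions in (8), and $Y'=(1-\theta)Y+\theta X$. Convexity and nonnegativity give $R_t(Y')\le R_t(Y)+a\theta$. Since $Y$ is optimal,

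$$\|M-Y\|_1\le\delta+\theta\le\delta+\frac{\|M-Y\|_1+\delta}8+\frac1T.$$

Hence $\|M-Y\|_1\le2\delta+2/T$. Moreover, $T\|Y-\pi(W)\|_1\le R_t(Y)\le a$ by (8). The triangle inequality concludes the proof. ∎

### B.3 Regret: Proof of Theorem 4.1

For $t\ge2$ let $\epsilon_t=(a/\eta_t+1)/(t-1)$. There is an integer $t_0\ge2$ with $t_0=O(\log T)$ such that all $t\ge t_0$ satisfy

$$\eta_t=\sqrt{\log T/t},\qquad\epsilon_t\le\tfrac12,\qquad\epsilon_t=O(\eta_t).$$

Each round costs at most $14$, so the first $\min\{t_0,T\}$ rounds cost $O(\sqrt{T\log T})$. We may therefore assume $t_0<T$.

For $t_0\le t\le T$, write $L_t=\sum_{s\le t}\ell_s$ and define

$$\Psi_t=\min_{M\in\mathbb H}\Big\{L_t(M)-\frac{\Phi_t(M)}{\eta_t}\Big\}.$$

The minimum is attained, because $L_t(M)\ge t(\|M\|_1-1)$ while $\Phi_t(M)/\eta_t\le\frac t2(1+\|M\|_1)$.

**A minimizer is an approximate median.** Fix $t$ and let $M$ attain $\Psi_t$. Since $\Phi_t$ is $a$-Lipschitz, $M$ also minimizes the convex function $L_t+(a/\eta_t)\|\cdot-M\|_1$. Hence the matrices $Z_s-M$, $s\le t$, have signs whose sum has operator norm at most $a/\eta_t$. Discard the last sign and apply Lemma B.2 with $k=t-1$:

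$$\|M\|_1\le4,\qquad\operatorname{dist}(M,\mathcal D_{t-1})\le12\epsilon_t+18/T.$$

By Lemma B.4, $\Phi_{t-1}(M)$ and $\Phi_t(M)$ are at most $5a$. In particular, $\Psi_{t_0}\ge-5a/\eta_{t_0}$.

**One step.** Let $t>t_0$, and let $(Y,W)$ attain the two minima defining $\Phi_{t-1}(M)$. Lemma B.4 gives $\|M-\pi(W)\|_1=O(\eta_t)$, where we use $a/T\le300\eta_t^2$.

Because $\mathcal D_{t-1}\subseteq\mathcal D_t$, the same pair is feasible for $\Phi_t(M)$. Therefore

$$D(W\|W_t)-D(W\|W_{t+1})\le\Phi_{t-1}(M)-\Phi_t(M).$$

Lemma B.3 now implies

$$\ell_t(M_t)\le\ell_t(M)+\frac{\Phi_{t-1}(M)-\Phi_t(M)}{\eta_t}+O(\eta_t).$$

We have $\Psi_t=L_t(M)-\Phi_t(M)/\eta_t$ and $\Psi_{t-1}\le L_{t-1}(M)-\Phi_{t-1}(M)/\eta_{t-1}$. Substituting,

$$\ell_t(M_t)\le\Psi_t-\Psi_{t-1}+5a\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+O(\eta_t).$$

**Summation.** Since $\Phi_T\ge0$, we have $\Psi_T\le\min L_T$. Summing over $t$ and using the lower bound on $\Psi_{t_0}$ gives

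$$\sum_{t=t_0+1}^T\ell_t(M_t)\le\min L_T+\frac{5a}{\eta_T}+O\Big(\sum_{t\le T}\eta_t\Big)=\min L_T+O\big(\sqrt{T\log T}\big).\qquad∎$$

## C Missing Proofs for Section 5

### C.1 Upper Bound: Proof of Proposition 5.1

Write $\|\cdot\|=\|\cdot\|_p$, $q=\max\{2,p\}$ and $\kappa=\min\{1,p-1\}$. We use the inequality

$$\Big\|\frac{X+Y}2\Big\|^q+\kappa\Big\|\frac{X-Y}2\Big\|^q\le\frac{\|X\|^q+\|Y\|^q}2. \tag{9}$$

It is due to McCarthy (1967) for $p\ge2$ and to Ball et al. (1994) for $p\le2$.

> **Lemma C.1.** Let $\|Z\|\le1$, $\lambda>0$ and $f(M)=\|M-Z\|+\lambda\|M-Z\|^2$. If $\|M\|,\|M'\|\le2$ and $\delta=\|M-M'\|$, then
> $$\frac{f(M)+f(M')}2-f\Big(\frac{M+M'}2\Big)\ge\min\Big\{\frac{\lambda\delta^2}{16},\ c_p\delta^q\Big\},\qquad c_p=\frac\kappa{q\,3^{q-1}4^q}.$$

*Proof.* Put $X=M-Z$ and $Y=M'-Z$. By symmetry, assume that $\alpha=\|X\|\ge\beta=\|Y\|$. Both norms are at most $3$, and both terms of $f$ contribute a nonnegative amount to the left side. The quadratic term contributes at least $\lambda(\alpha-\beta)^2/4$, which suffices if $\alpha-\beta\ge\delta/2$.

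Otherwise let $X'=(\beta/\alpha)X$, so that $\|X'\|=\beta$ and $\|X'-Y\|\ge\delta/2$. By (9), the number $m=\|(X'+Y)/2\|$ satisfies $\beta^q-m^q\ge\kappa(\delta/4)^q$. The mean value theorem gives $\beta-m\ge c_p\delta^q$. Therefore

$$\Big\|\frac{X+Y}2\Big\|\le\frac{\alpha-\beta}2+m\le\frac{\alpha+\beta}2-c_p\delta^q.\qquad∎$$

Let $f_s$ be the $s$-th summand in (7). It is $7$-Lipschitz on the ball of radius $2$. Put $\delta_t=\|M_t-M_{t+1}\|$ and sum Lemma C.1 over $s\le t$. Using first the optimality of $M_{t+1}$ and then that of $M_t$,

$$t\min\Big\{\frac{\delta_t^2}{16\sqrt t},\ c_p\delta_t^q\Big\}\le\frac12\sum_{s\le t}\big(f_s(M_t)-f_s(M_{t+1})\big)\le\frac{f_t(M_t)-f_t(M_{t+1})}2\le\frac72\delta_t.$$

Hence $\delta_t\le56/\sqrt t+(7/(2c_pt))^{1/(q-1)}$.

The be-the-leader inequality (Kalai and Vempala, 2005) states that $\sum_tf_t(M_{t+1})\le\sum_tf_t(M)$ for every $M$ in the ball. The ball contains a minimizer of $\sum_t\ell_t$, since points outside it do worse than $0$. On the ball we have $\ell_t\le f_t\le\ell_t+9/\sqrt t$. Thus

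$$\mathrm{Reg}_T\le\sum_{t\le T}\Big(7\delta_t+\frac9{\sqrt t}\Big)=O_p\big(T^{1-1/\max\{2,p-1\}}\big).\qquad∎$$

### C.2 Minimax Rates: Proof of Theorem 5.2

The upper bound for $p=1$ follows from Theorem 3.2, as $F^\star\le1$. For $1<p<\infty$ it follows from Proposition 5.1 by averaging the iterates. We turn to the lower bounds.

**The rate $n^{-1/2}$.** This is the usual two-point argument. Take $d=1$ and $\gamma=1/(4\sqrt n)$. For $s\in\{\pm1\}$, let $Z\in\{\pm1\}$ have mean $s\gamma$. Then $F^\star=1-\gamma$, while $F(m)\ge1$ whenever $sm\le0$.

The two sample distributions have Kullback–Leibler divergence at most $3n\gamma^2=3/16$. By Pinsker's inequality, any estimator has $sm\le0$ with probability at least $1/4$ under one of them. Its expected excess risk is then at least $1/(16\sqrt n)$.

**The rate $n^{-1/(p-1)}$.** Let $1<p<\infty$ and $N=Ln$, where the integer $L\ge4$ will depend only on $p$. Draw $s\in\{\pm1\}^N$ uniformly, and let $Z$ be the diagonal matrix $s_ie_i$ with $i$ uniform. Taking the diagonal part contracts every Schatten norm, so we may assume that the estimate is a vector $m\in\mathbb R^N$.

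With $u=(2N)^{-1/(p-1)}$, we have

$$F^\star\le F(us)\le(1-u+Nu^p)^{1/p}=(1-u/2)^{1/p}\le1-\frac u{2p}.$$

Condition on the sample and on $m$, and put $r=\|m\|_p$. An observed index $i$ has loss at least $1-|m_i|$. By Hölder's inequality, the sum of $|m_i|$ over the observed indices is at most $n^{1-1/p}r$.

For an unobserved index, $s_i$ is conditionally uniform. Reflecting coordinate $i$ and using convexity gives

$$\tfrac12\big(\|m-e_i\|_p+\|m+e_i\|_p\big)\ge(1+r^p-|m_i|^p)^{1/p}\ge1.$$

At most one index has $|m_i|^p>r^p/2$. So at least $N-n-1\ge N/2$ unobserved indices have expected loss at least $(1+r^p/2)^{1/p}$. There is $c>0$, depending only on $p$, such that

$$\tfrac12\big((1+r^p/2)^{1/p}-1\big)\ge c\min\{r^p,r\}\qquad\text{for all }r\ge0.$$

With $b=n^{1-1/p}/N$, the conditional expectation of $F(m)$ is therefore at least $1-br+c\min\{r^p,r\}$.

Choose $L\ge1/c$, so that $b\le c$. The last expression can then be below one only if $r\le(b/c)^{1/(p-1)}$. It is thus always at least

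$$1-b(b/c)^{1/(p-1)}=1-\frac{(cN)^{-1/(p-1)}}L.$$

The excess risk averaged over $s$ is at least

$$N^{-1/(p-1)}\Big(\frac{2^{-1/(p-1)}}{2p}-\frac{c^{-1/(p-1)}}L\Big).$$

For sufficiently large $L$, this is $\Omega_p(n^{-1/(p-1)})$.

**The operator norm.** Use the same distributions with $N=4n$. Now $F(s/2)=1/2$, and every unobserved index has conditional expected loss at least one. The excess risk is at least $3/4-1/2=1/4$. ∎
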